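# The Price of Trajectory Truncation in Quantile-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-Based Policy Optimization (QPO) maximizes a quantile of the cumulative reward without estimating its density. Its accelerated version also learns from truncated trajectories, and has been claimed to maximize the sum of the corresponding quantiles. We ask where these updates actually go and how much they lose. Already in a bandit, the summed quantile and the mean update direction can be prescribed independently, up to an arbitrarily small error. The iterates may therefore approach the wrong point or cycle. Their error is nevertheless controlled. If each quantile is pseudo-concave in the $m$ policy parameters and truncation moves quantiles by at most $\Delta$, the limiting error is $O(m\Delta)$. The factor $m$ is necessary, even with two horizons and strongly concave quantiles. The upper bound rests on a new geometric lemma, which also carries a recent last-iterate bound for the subgradient method over to quasi-convex functions. Selecting a checkpoint by its quantile estimate reduces the error to $2\Delta$, which is best possible.

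## 1. INTRODUCTION

Reinforcement learning (RL) usually maximizes an expected cumulative reward. In finance and operations, rare bad outcomes often matter more than the average, and a quantile is a more suitable criterion. Quantiles are harder to optimize, because the gradient of a quantile is a ratio whose denominator is an unknown density.

The QPO algorithm of Jiang, Hu, and Peng (2023) avoids this difficulty by dropping the denominator, which changes the length of the gradient but not its direction. To use data more efficiently, the same authors also update the policy from trajectories truncated at lengths $T_0,\dots,T$. This device is the basis of their Quantile-Based Proximal Policy Optimization (QPPO). They state that the resulting recursion maximizes the sum of the truncated quantiles. They then bound the error of that maximizer by a dimension-free quantity proportional to $1/(T-T_0+1)$.

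The two ideas interfere with each other, since every horizon has its own density. For example, let an action $a\in\{0,1\}$ equal 1 with probability $\theta$. Let the returns at two horizons be $-a+2Z$ and $2a+8Z$, where $Z$ is uniform on $[-1,1]$. The medians are $-\theta$ and $2\theta$, and the densities there are $1/4$ and $1/16$. Both the final median and the sum of the medians increase with $\theta$. Yet the mean update is proportional to $-1/4+2/16<0$.

In this paper, we ask what the truncated updates converge to and what truncation really costs. Our contributions are the following.

- We show that the mean dynamics are essentially arbitrary, even for a tabular bandit with a strongly concave summed quantile. This disproves the stated convergence theorem.
- We prove that the limiting error is at most $310\,m\Delta$ under pseudo-concavity, and we construct examples that approach $(m-2)\Delta$. For bounded rewards, discount factor $\eta$, and long horizons, the worst-case error has order $\min\{1,m\eta^{T_0}\}/(1-\eta)$. It does not decrease as horizons are added.
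- We show that a checkpoint rule requiring no extra simulation has error at most $2\Delta$, and that the constant 2 is optimal.

Section 2 discusses related work, and Section 3 sets up the problem. Section 4 studies the limiting dynamics, Section 5 determines the truncation error, and Section 6 concludes. All proofs are in the appendices.

## 2. RELATED WORK

### 2.1. Quantile Optimization

Hu et al. (2022) optimize a quantile by three-timescale stochastic approximation, and Jiang et al. (2023) reduce this to two timescales in RL. Jiang et al. (2025) optimize weighted sums of quantiles by a three-timescale method that estimates the densities with kernels. We are not aware of any study of how the omitted densities affect the truncated updates.

### 2.2. Truncation and Non-Gradient Updates

Under the mean criterion, truncation is a standard way to save samples (see Poiani et al. 2023), and a sum of truncated policy gradients is still a gradient. Nota and Thomas (2020) show that a different shortcut, omitting a discount factor, produces a field that is not a gradient. Our Theorem 1 is modeled on the results of Sonnenschein (1973), Mantel (1974), and Debreu (1974), according to which the aggregate excess demand of optimizing consumers is essentially arbitrary. Here the horizons play the role of consumers.

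### 2.3. Last Iterates of Subgradient Methods

Bounds for the best iterate are classical for inexact subgradient methods (Nedić and Bertsekas 2010) and for normalized gradient methods on quasi-convex functions (see Hazan et al. 2015).

The work closest to our error analysis is Beretta et al. (2026). For a convex $L$-Lipschitz function on $\mathbb R^m$ and a constant step $\gamma$, they prove that the last subgradient iterate is at most $m\gamma L^2$ worse than the best one. We borrow their use of last visits to level sets, and Theorem 2(b) is their midpoint argument transferred to our setting. That argument needs concavity, which quantiles lack even in a bandit. Lemma 3 replaces it.

Polyhedral lower bounds built in stages appear in Harvey et al. (2019) and Beretta et al. (2026). In those constructions the loss is caused by the step size and occurs at a chosen time. In ours it is caused by two smooth gradient fields and recurs forever as the step size vanishes.

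## 3. Problem Formulation & Preliminaries

### 3.1. Quantiles of Truncated Returns

Consider a Markov decision process (MDP) with horizon $T$, discount factor $\eta\in(0,1)$, rewards $u_t$, and policy $\pi(\cdot|s;\theta)$. The parameter set $\Theta\subset\mathbb R^m$ is compact and convex, with nonempty interior. Fix $\alpha\in(0,1)$ and $1\le T_0<T$, and put $n=T-T_0+1$.

For $l=T_0,\dots,T$, let $\tau^l$ be the first $l$ steps of a trajectory and let $R^l=\sum_{t<l}\eta^tu_t$. Write $F_l(r;\theta)$, $f_l(r;\theta)$, and $q^l(\theta)$ for the distribution function, density, and $\alpha$-quantile of $R^l$. The goal is to maximize $q^T$. Define the error and the summed quantile by

$$e(\theta)=\max_\Theta q^T-q^T(\theta),\qquad \bar q(\theta)=\sum_{l=T_0}^Tq^l(\theta).$$

Throughout, $\Delta>0$ is a number such that $|q^l-q^{l'}|\le\Delta$ on $\Theta$ for all $l,l'$. When $|u_t|\le C_r$, we take

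$$\Delta=C_r\sum_{t=T_0}^{T-1}\eta^t,\qquad\text{and we write}\qquad H=C_r\sum_{t=0}^{T_0-1}\eta^t.\tag{1}$$

Our examples are *one-decision MDPs*, in which only the first action is chosen. Any law of $(R^{T_0},\dots,R^T)$ given that action can be realized. The environment draws this vector and stores it, with the time, in the state. It pays $R^{T_0}/\sum_{t<T_0}\eta^t$ in each of the first $T_0$ periods, and $\eta^{-l}(R^{l+1}-R^l)$ in period $l\ge T_0$. These rewards are bounded by $C_r$ if

$$|R^{T_0}|\le H,\qquad |R^{l+1}-R^l|\le C_r\eta^l\quad(T_0\le l<T).\tag{2}$$

### 3.2. Updates with Truncated Trajectories

Let $\varphi$ be the Euclidean projection onto $\Theta$, and let

$$D(\tau^l;\theta,r)=-\mathbf 1\{R^l\le r\}\sum_{t<l}\nabla_\theta\log\pi(a_t|s_t;\theta).$$

The *random-length recursion* (Jiang et al. 2023, Section 5.1) draws $l$ uniformly, simulates $\tau_k^l$ under $\theta_k$, and sets

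$$q^l_{k+1}=q^l_k+\beta_k\big(\alpha-\mathbf 1\{R^l_k\le q^l_k\}\big),\qquad \theta_{k+1}=\varphi\big(\theta_k+\gamma_kD(\tau^l_k;\theta_k,q^l_k)\big).\tag{3}$$

The other quantile estimates stay unchanged.

The *shuffled recursion* simulates one full trajectory under $\theta_k$ and performs (3) once for every $l$, in random order. Each of these updates uses the current parameter. It also multiplies the indicator by the likelihood ratio of $\tau_k^l$ under that parameter relative to $\theta_k$. All our results hold for both recursions.

QPPO adds a baseline and a clipped ratio to the shuffled recursion. Suppose it takes one gradient step per horizon, with a bounded baseline that is fixed during the episode. Then our analysis is unaffected, since the baseline term has mean zero and the clip is inactive for small $\gamma_k$.

## 4. Limiting Dynamics of the Truncated Updates

### 4.1. The Mean ODE

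The following assumptions are in force from now on, and the instances in our theorems satisfy them.

**Assumption 1.** Each $F_l$ is continuously differentiable on a neighborhood of $\mathbb R\times\Theta$, and $f_l(q^l(\theta);\theta)>0$ on $\Theta$.

**Assumption 2.** The positive sequences $\{\beta_k\}$ and $\{\gamma_k\}$ are square summable but not summable, and $\gamma_k=o(\beta_k)$.

**Assumption 3.** The score $\nabla_\theta\log\pi(a|s;\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.

Under these assumptions $q^l$ is continuously differentiable and $\mathbb E_\theta D(\tau^l;\theta,r)=-\nabla_\theta F_l(r;\theta)$. The mean update direction is

$$h(\theta)=-\sum_l\nabla_\theta F_l(r;\theta)\big|_{r=q^l(\theta)}=\sum_lf_l(q^l(\theta);\theta)\,\nabla q^l(\theta).\tag{4}$$

By a *solution* we mean a Lipschitz path in $\Theta$ such that, for every $z\in\Theta$ and almost every $t$,

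$$\frac{d}{dt}\|\theta(t)-z\|^2\le2\langle\theta(t)-z,\,h(\theta(t))\rangle.\tag{5}$$

This is the projected ordinary differential equation (ODE) for $h$. In the interior of $\Theta$ it reduces to $\dot\theta=h(\theta)$.

Put $\bar\gamma_k=\gamma_k/n$ for the random-length recursion and $\bar\gamma_k=\gamma_k$ for the shuffled one. Place $\theta_k$ at time $\sum_{i<k}\bar\gamma_i$ and interpolate linearly. The next two lemmas are versions of the standard ODE method (Borkar 1997, Benaïm 1999).

**Lemma 1.** *With probability one (w.p.1), $q_k^l-q^l(\theta_k)\to0$ for every $l$. Moreover, every sequence of time shifts of the interpolated path, with shifts tending to infinity, has a subsequence converging locally uniformly to a solution. In particular, for every $t>0$, each limit point of $\{\theta_k\}$ is the value at time $t$ of some solution.*

Let $K$ be a nonempty compact set and $O$ an open set. We say that a Lipschitz field $v$ *circulates from $K$ through $O$* if every trajectory of $\dot\theta=v(\theta)$ started in $K$ visits $O$ and later, at some time $t\ge1$, lies in the interior of $K$, without having left the interior of $\Theta$.

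**Lemma 2.** *If $v$ circulates from $K$ through $O$, there is $\delta>0$ with the following property. Suppose that $\sup_\Theta\|ch-v\|\le\delta$ for some $c>0$. Start the recursion at index $j$ with $\theta_j\in K$ and $q^l_j=q^l(\theta_j)$ for all $l$. Then the probability that $\theta_k\in O$ infinitely often tends to 1 as $j\to\infty$.*

### 4.2. Arbitrary Dynamics in a Bandit

A *tabular bandit* is a one-decision MDP that plays action $i\in\{1,\dots,m\}$ with probability $\theta_i$, and action 0 otherwise. Here $\Theta$ lies in the open simplex $\{\theta:\theta_i>0,\ \sum_i\theta_i<1\}$.

**Theorem 1.** *Let $J$ be a $C^2$ function and $v$ a $C^1$ vector field on $\mathbb R^m$. For every such $\Theta$ and all $\alpha$, $\eta$, $T_0$, and $\delta>0$, there are a horizon $T$, a tabular bandit with bounded rewards, and $c>0$ such that*

$$\|\bar q-J\|_{C^2(\Theta)}<\delta,\qquad\|ch-v\|_{C^1(\Theta)}<\delta.$$

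**Corollary 1.** *Each of the following occurs in a tabular bandit with strongly concave $\bar q$.*

*(a) For given $\theta',\theta''\in\Theta$ and $\delta>0$, the maximizer of $\bar q$ is within $\delta$ of $\theta''$. Yet from every initialization, w.p.1, all limit points of $\{\theta_k\}$ are within $\delta$ of $\theta'$.*

*(b) For $m\ge2$ and a start as in Lemma 2, the iterates fail to converge with probability arbitrarily close to 1.*

Lemma 4 and Theorem 6 of Jiang et al. (2023) infer convergence to the maximizer of $\bar q$ from the curvature of $\bar q$. Corollary 1 shows that this inference fails. Their hypothesis is printed as strict convexity and used as strict concavity, and Theorem 1 gives counterexamples under either reading. Their error bounds, Theorems 7–9, therefore concern a point that the recursion need not approach.

## 5. Truncation Error

### 5.1. Upper Bound

Some shape condition is needed, since even QPO can stop at a local maximum.

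**Assumption 4.** Each $q^l$ is pseudo-concave on $\Theta$: if $q^l(z)>q^l(\theta)$, then $\langle\nabla q^l(\theta),z-\theta\rangle>0$.

This holds for concave quantiles. It also holds whenever $F_l(r;\cdot)$ is convex. Indeed, with $r=q^l(\theta)<q^l(z)$, we have

$$\langle\nabla_\theta F_l(r;\theta),z-\theta\rangle\le F_l(r;z)-\alpha<0.$$

Thus Assumption 4 is automatic for tabular bandits, including those of Theorem 1. It is also automatic for policies that draw one of $m+1$ fixed base policies at the start of each episode.

When $\bar q$ cannot serve as a Lyapunov function, one property remains: a solution moves closer to every point that is substantially better than its current position. A solution that keeps getting worse must therefore keep approaching its own past. The following lemma limits how long this can continue.

**Lemma 3.** *Let $x_0,\dots,x_N\in\mathbb R^m$ be distinct points such that*

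$$\|x_i-x_k\|\le\|x_i-x_j\|\qquad\text{for all }i<j<k.$$

*Then $N\le308\,m$.*

The vertices of a regular simplex show that the linear order is correct. We have not optimized the constant.

**Theorem 2.** *(a) Under Assumption 4, $\limsup_ke(\theta_k)\le(308m+2)\Delta$ w.p.1, from every initialization.*

*(b) If every $q^l$ is concave, the bound improves to $(2m+2)\Delta$.*

Lemma 3 also gives a quasi-convex counterpart of the theorem of Beretta et al. (2026). The vectors $g_k$ below exist for every Lipschitz quasi-convex function. Where the gradient exists and is nonzero, one can take the normalized gradient.

**Corollary 2.** *Let $f$ be $L$-Lipschitz on $\mathbb R^m$, let $x_0\in\Theta$, and let $x_{k+1}=\varphi(x_k-\gamma g_k)$. Suppose each $g_k$ is a unit vector with $\langle g_k,z-x_k\rangle\le0$ whenever $f(z)<f(x_k)$. Then, for every $k$,*

$$f(x_k)-\min_{i\le k}f(x_i)\le463\,mL\gamma.$$

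### 5.2. Lower Bound

We first show that alternating between two uniformly close convex functions can raise both of them, again and again, by an amount proportional to the dimension.

**Lemma 4.** *Let $p\ge2$ be even, $m\ge p+1$, and $\delta>0$. There are a ball $\Theta\subset\mathbb R^m$ centered at 0, smooth strongly convex functions $G_A,G_B$, and a smooth $w:\mathbb R^m\to[0,1]$ with the following properties. We have $|G_A-G_B|\le1$ and $\min G_A=G_A(0)=0$, and the field*

$$v=-(1-w)\nabla G_A-w\nabla G_B\tag{6}$$

*circulates from some compact set through $\{G_A>p-\delta\}$.*

The densities in (4) can supply the weight $w$.

**Lemma 5.** *Let $G_A,G_B$ be smooth and strongly convex, with $|G_A-G_B|\le1$ near $\Theta$. Let $w$ be smooth with values in $[0,1]$, and define $v$ by (6) and $\Delta$ by (1). For every $\delta>0$, there is a one-decision MDP with strongly concave quantiles $q^l$ such that, for some $c>0$,*

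$$\sup_\Theta|q^T+\Delta G_A|\le\delta,\qquad\sup_\Theta\|ch-v\|\le\delta.$$

*Its returns satisfy $|R^{T_0}|\le\Delta\max_\Theta|G_B|+\delta$ and $|R^{l+1}-R^l|\le C_r\eta^l$.*

**Theorem 3.** *Let $m\ge3$, $p=2\lfloor(m-1)/2\rfloor$, and $\delta\in(0,1)$. For all $\alpha$, $\eta$, $C_r$, and $T_0<T$, there is an MDP with rewards bounded by $C_r$, satisfying Assumption 4, in which*

$$\limsup_ke(\theta_k)\ge(1-\delta)\min\{p\Delta,H\}$$

*with probability at least $1-\delta$, for a suitable initialization and every sufficiently large starting index. If $H/\Delta$ exceeds a constant depending on $m$ and $\delta$, all $q^l$ can be taken strongly concave.*

The theorem includes $T=T_0+1$, where only the last reward is ever dropped. For concave quantiles, it places the worst-case ratio of limiting error to $\Delta$ between $m-2$ and $2m+2$.

Now suppose that $m\ge3$, $\eta^{T_0}\le1/2$, and $T\ge2T_0$. Combine Theorems 2 and 3 with $p\ge m/2$ and the trivial bound $e\le2C_r/(1-\eta)$. Under Assumption 4, the worst-case limiting error lies between $1/4$ and $310$ times

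$$\frac{C_r}{1-\eta}\min\{1,\,m\eta^{T_0}\}.\tag{7}$$

For comparison, Theorem 7 of Jiang et al. (2023) bounds the error of the maximizer of $\bar q$ by $2C_r\eta^{T_0}/(n(1-\eta)^2)$. For the actual iterates, the factor $1/n$ disappears and a factor $m$ appears.

### 5.3. Checkpoint Selection

The factor $m$ can be removed by using the estimate $q_k^T$, which the algorithm already maintains. Let $I_j$ be finite intervals of indices with $\min I_j\to\infty$ and $\sum_{k\in I_j}\gamma_k\to\infty$. For $\gamma_k=k^{-\gamma}$ with $\gamma<1$, one may take $I_j=\{j,\dots,2j\}$. Let $\hat\theta_j$ be an iterate $\theta_k$, $k\in I_j$, with the largest value of $q_k^T$.

**Theorem 4.** *Under Assumption 4, $\limsup_je(\hat\theta_j)\le2\Delta$ w.p.1. No rule that selects among late iterates has a better constant: for every $\delta>0$, there is an instance with $m=1$ and strongly concave quantiles in which $\theta_k$ converges w.p.1 to a point with error at least $(2-\delta)\Delta$.*

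## 6. Conclusions

Dropping the density from a quantile gradient is harmless for one horizon, but with several horizons it can produce essentially any dynamics. Under pseudo-concavity, the worst-case error is still determined up to constants by (7), and checkpoint selection makes it independent of the dimension.

Our lower bound uses a badly conditioned instance and a chosen initialization, so it does not describe typical behavior. We leave open the optimal constants and whether the factor $m$ is attained within tabular bandits.

## Appendix A. Supplements for Section 4

In this appendix, $C$ denotes deterministic constants that may depend on the instance and the step sizes.

**Proof of Lemma 1.** The score is bounded and $\Theta$ is compact, so all likelihood ratios are bounded. The parameter therefore moves by at most $C\gamma_k$ during iteration $k$. In the shuffled recursion, it follows that each ratio is $1+O(\gamma_k)$ and each update direction is $D(\tau_k^l;\theta_k,q_k^l)+O(\gamma_k)$.

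Fix $l$, let $\zeta_k=q_k^l-q^l(\theta_k)$, and define $\bar\beta_k$ in the same way as $\bar\gamma_k$. Since $q^l$ is Lipschitz,

$$\zeta_{k+1}=\zeta_k+\bar\beta_k\big(\alpha-F_l(q_k^l;\theta_k)+\xi_k'+b_k\big).$$

Here $\xi_k'$ is a bounded martingale difference and $|b_k|\le C(\gamma_k+\gamma_k/\beta_k)$. Let

$$N_j=\sup_{k'\ge k\ge j}\Big|\sum_{i=k}^{k'}\bar\beta_i\xi_i'\Big|.$$

Martingale convergence gives $N_j\to0$ w.p.1, and Doob's inequality gives $\mathbb EN_j^2\le C\sum_{k\ge j}\beta_k^2$.

Fix $\delta>0$. By Assumption 1 and compactness, there is $c_\delta>0$ such that $\alpha-F_l(q_k^l;\theta_k)\le-c_\delta$ whenever $\zeta_k\ge\delta$. Take $j$ so large that $|b_k|\le c_\delta/2$ for $k\ge j$. Since $\sum\beta_k=\infty$, every stay of $\zeta_k$ in $[\delta,\infty)$ is finite. During a stay that begins after index $j$,

$$|\zeta_k|\le\delta+C\sup_{i\ge j}\beta_i+N_j.\tag{8}$$

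The same holds for stays in $(-\infty,-\delta]$. Hence $\zeta_k\to0$ w.p.1.

The projection is nonexpansive, so for every $z\in\Theta$,

$$\|\theta_{k+1}-z\|^2\le\|\theta_k-z\|^2+2\bar\gamma_k\langle\theta_k-z,h(\theta_k)+\xi_k\rangle+\bar\gamma_k\epsilon_k.\tag{9}$$

Here $\xi_k$ is a bounded martingale difference, and

$$\epsilon_k=C\gamma_k+C\sum_l\|\nabla_\theta F_l(q_k^l;\theta_k)-\nabla_\theta F_l(q^l(\theta_k);\theta_k)\|.$$

For the shuffled recursion, (9) follows by adding the inequalities for its $n$ updates. Define

$$E_j=\sup_{k\ge j}\epsilon_k+\sup_{k'\ge k\ge j,\ z\in\Theta}\Big|\sum_{i=k}^{k'}\bar\gamma_i\langle\theta_i-z,\xi_i\rangle\Big|.$$

The martingales $\sum\bar\gamma_i\xi_i$ and $\sum\bar\gamma_i\langle\theta_i,\xi_i\rangle$ are bounded in $L^2$, and $\epsilon_k\to0$. Thus $E_j\to0$ w.p.1.

The interpolated paths are uniformly Lipschitz, so the Arzelà–Ascoli theorem gives convergent subsequences. Summing (9) over a time interval and passing to the limit gives the integrated form of (5). For the last assertion, shift the path to $t$ time units before the iterates in question. ∎

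**Proof of Lemma 2.** For $x\in K$, let $t_x\ge1$ be a return time from the definition of circulation. Visiting $O$, staying in the interior of $\Theta$, and ending in the interior of $K$ are open conditions on paths over $[0,t_x]$. By Gronwall's inequality, they persist for every trajectory that starts near $x$ and follows a field uniformly close to $v$. A finite cover of $K$ gives one tolerance $\delta$ for all starting points.

Fix an MDP with $\sup_\Theta\|ch-v\|\le\delta$, and rescale time so that solutions follow $ch$. We claim that there is $\epsilon>0$ with the following property on the event $E_j\le\epsilon$. Whenever the interpolated path is in $K$, some later iterate lies in $O$, and the path is again in $K$ at least one time unit later.

Otherwise, take a sequence of violating paths with $E_j\to0$, each shifted to start at the offending time. By (9), a subsequence converges to a solution started in $K$. This solution satisfies the open conditions above, so the paths in the subsequence eventually satisfy them too. Their mesh tends to zero, so an iterate lies in $O$. This is a contradiction.

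Thus $O$ is visited infinitely often on the event $E_j\le\epsilon$. When the recursion starts with $\zeta_j=0$, bound (8) holds for all $k\ge j$. Together with Doob's inequality, this gives $E_j\to0$ in probability as the starting index $j$ grows. ∎

**Proof of Theorem 1.** Let $y$ and $b$ range over affine functions, with $b>0$ on the closed simplex. Let $V$ be the set of finite sums of pairs

$$\big(y/b,\ b\nabla(y/b)\big).$$

Since $y$ can be multiplied by any real number, $V$ is a linear space. Subtracting the pair for $(y,b)$ from the pair for $(2y,2b)$ gives $(0,b\nabla(y/b))$. Hence $V=V_1\times V_2$, where $V_1$ is spanned by the functions $y/b$ and $V_2$ by the fields $b\nabla(y/b)$.

Take $b=1-t\langle a,\theta\rangle$, with $a\in\mathbb R^m$ and $t$ small. Then

$$\frac1b=\sum_{k\ge0}t^k\langle a,\theta\rangle^k,\qquad b\nabla\frac yb=\nabla y+\sum_{k\ge0}t^{k+1}\,y\,\langle a,\theta\rangle^k\,a,$$

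with convergence in $C^2(\Theta)$. A closed subspace that contains the values of a power series for all small $t$ contains its coefficients.

Powers of linear forms span the polynomials. So the $C^2$ closure of $V_1$ contains every polynomial $P$, and the $C^1$ closure of $V_2$ contains $y\nabla P$ for every affine $y$. The identity

$$P\,\nabla\theta_i=\nabla(\theta_iP)-\theta_i\nabla P$$

shows that the latter closure contains all polynomial fields. By polynomial approximation, some finite family $(y_l,b_l)$, indexed by $l=T_0,\dots,T$, gives a sum within $\delta$ of $(J,v)$.

Let $y_{l,i}$ and $b_{l,i}$ be the values at the vertex of the simplex corresponding to action $i$. Choose $M>\max_{l,i}|y_{l,i}/b_{l,i}|$. For small $s>0$, each function $r\mapsto\alpha+s(b_{l,i}r-y_{l,i})$ maps $[-M,M]$ into $(0,1)$. Extend it to the smooth distribution function of a bounded variable, and use this as the law of $R^l$ given action $i$. Then

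$$F_l(r;\theta)=\alpha+s\big(b_l(\theta)r-y_l(\theta)\big)\qquad(|r|\le M).$$

The ratio $y_l/b_l$ is a weighted average of its values at the vertices, so it lies in $(-M,M)$. Therefore $q^l=y_l/b_l$ and $h=s\sum_lb_l\nabla(y_l/b_l)$. Take $c=1/s$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $J=-\|\theta-\theta''\|^2$ and a small tolerance $\delta'<\delta/2$. Then $\bar q$ is strongly concave, and its maximizer is near $\theta''$.

For (a), take $v=\theta'-\theta$. By (5), the distance $d=\|\theta-\theta'\|$ satisfies $(d^2)'\le2d(\delta'-d)/c$. Every solution is thus within $2\delta'$ of $\theta'$ after a fixed time, and Lemma 1 applies.

For (b), take a smooth $v$ with an attracting periodic orbit in the interior of $\Theta$. Let $K$ be a small closed neighborhood of the orbit. Apply Lemma 2 to two open balls that are centered on the orbit and have disjoint closures. ∎

## Appendix B. Supplements for Section 5

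### B.1. Proofs in "Upper Bound"

**Proof of Lemma 3.** We show that the steps $d_k=x_{k+1}-x_k$ are nearly orthogonal on average. Translate so that $x_N=0$, and put $r_k=\|d_k\|>0$.

All points after $x_i$ lie within distance $r_i$ of $x_i$. Also, $\|x_i\|\le\|x_i-x_k\|$ for $k>i$. Consequently, for $i<k<N$,

$$r_k\le2r_i,\qquad\langle x_i,x_k\rangle\le\tfrac12\|x_k\|^2,\tag{10}$$

and for all $i<N$ we have $\|x_i\|\le r_i$ and $\|x_{i+1}\|\le2r_i$.

Fix $i\le N-3$, and split $\{i+2,\dots,N-1\}$ into consecutive blocks. The first block starts at $k_1=i+2$. Block $s+1$ starts at the first index $k_{s+1}>k_s$ with $r_{k_{s+1}}<r_{k_s}/2$. Put $u_s=x_{k_s}/r_{k_s}$. Then $\|u_s\|\le1$, and (10) gives

$$\langle u_s,u_t\rangle\le\frac{r_{k_t}}{2r_{k_s}}\le2^{-(t-s)-1}\qquad(s<t).$$

Write the Gram matrix of the $u_s$ as $\Gamma=\Gamma^+-\Gamma^-$, using entrywise positive and negative parts. The row sums of $\Gamma^+$ are at most 2. For a vector $c$, let $|c|$ be its entrywise absolute value. Since $|c|^\top\Gamma|c|\ge0$,

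$$c^\top\Gamma c\le|c|^\top(\Gamma^++\Gamma^-)|c|\le2|c|^\top\Gamma^+|c|\le4\|c\|^2.$$

Equivalently,

$$\sum_s\langle u_s,x\rangle^2\le4\|x\|^2\qquad(x\in\mathbb R^m).\tag{11}$$

For $x\in\{x_i,x_{i+1}\}$ and $k\ge i+2$, define

$$a_k(x)=\|x-x_k\|^2-\|x-x_{k+1}\|^2\ge0.$$

The sum of $a_k(x)$ over block $s$ is at most its sum over all $k\ge k_s$. The latter telescopes to $\|x_{k_s}\|^2-2\langle x,x_{k_s}\rangle$. Since $r_k\ge r_{k_s}/2$ within the block,

$$\sum_{k\in\text{block }s}\frac{a_k(x)}{r_k}\le2r_{k_s}+4|\langle x,u_s\rangle|.$$

We have $\sum_sr_{k_s}^2\le\frac43(2r_i)^2$. The triangle inequality in $\ell^2$ and (11) now give

$$\Big(\sum_{k\ge i+2}\frac{a_k(x)^2}{r_k^2}\Big)^{1/2}\le5r_i+8\|x\|.$$

The right side is at most $13r_i$ for $x=x_i$, and at most $21r_i$ for $x=x_{i+1}$.

Next, $2\langle d_i,d_k\rangle=a_k(x_{i+1})-a_k(x_i)$ is a difference of nonnegative numbers. Its square is therefore at most the sum of their squares, and

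$$\sum_{k\ge i+2}\frac{\langle d_i,d_k\rangle^2}{r_i^2r_k^2}\le\frac{13^2+21^2}{4}=152.5.$$

Let $Q$ be the Gram matrix of the $N$ unit vectors $d_k/r_k$. Adding the diagonal and the entries adjacent to it gives $\|Q\|_F^2\le N(1+2\cdot153.5)=308N$. Since $Q$ has rank at most $m$, the Cauchy–Schwarz inequality for its eigenvalues yields

$$N^2=(\operatorname{tr}Q)^2\le m\|Q\|_F^2\le308\,mN.\qquad∎$$

**Proof of Theorem 2.** Let $\underline q=\min_lq^l$ and $g=\max_\Theta\underline q-\underline q$. Since $\underline q\le q^l\le\underline q+\Delta$, we have $e\le g+\Delta$.

If $g(\theta)>g(z)+\Delta$, then $q^l(z)>q^l(\theta)$ for every $l$. By Assumption 4 and (4),

$$g(\theta)>g(z)+\Delta\quad\Longrightarrow\quad\langle h(\theta),z-\theta\rangle>0.\tag{12}$$

Let $z$ minimize $g$, and fix $\delta>0$. On the compact set $\{g\ge\Delta+\delta\}$, the inner product in (12) is bounded away from zero. By (5), there is a time $t_\delta$ such that every solution satisfies

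$$\min_{0\le t\le t_\delta}g(\theta(t))\le\Delta+\delta.\tag{13}$$

We next bound how far $g$ can rise along a solution. Suppose that $s<t$ and $g(\theta(t))>g(\theta(s))+N\Delta$ for an integer $N\ge1$. Put $x_0=\theta(s)$ and $x_{N+1}=\theta(t)$. For $1\le j\le N$, let $t_j$ be the last time in $[s,t]$ at which $g=g(x_0)+j\Delta$, and put $x_j=\theta(t_j)$.

The times $t_j$ increase, and the points are distinct. On $(t_j,t]$ we have $g>g(x_j)$. So (5) and (12) give

$$g(z)\le g(x_j)-\Delta\quad\Longrightarrow\quad\|\theta(\cdot)-z\|\text{ is nonincreasing on }[t_j,t].\tag{14}$$

For (a), apply (14) with $z=x_{j-1}$. The points $x_0,\dots,x_{N+1}$ satisfy the hypothesis of Lemma 3, so $N+1\le308m$. Hence $g$ cannot rise by more than $308m\Delta$.

For (b), the function $g$ is convex, and we follow Beretta et al. (2026). Suppose that $N=2m$, and write $x=x_{N+1}$. For $0\le i<j\le m$, the midpoint $z$ of $x_{2i}$ and $x_{2j}$ satisfies $g(z)\le g(x_{2j})-\Delta$. By (14), $\|x-z\|\le\|x_{2j}-z\|$, which is equivalent to

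$$\langle x_{2i}-x,\ x_{2j}-x\rangle\le0.$$

These $m+1$ vectors lie in an open half-space, because $x$ is outside the compact convex set $\{g\le g(x_{2m})\}$. Vectors in an open half-space with pairwise nonpositive inner products are linearly independent (a classical fact; see Beretta et al. 2026, Lemma 6). This is impossible in $\mathbb R^m$, so $g$ cannot rise by more than $2m\Delta$.

Combining these bounds with (13), every solution has $g(\theta(t_\delta))\le(308m+1)\Delta+\delta$ in case (a), and $g(\theta(t_\delta))\le(2m+1)\Delta+\delta$ in case (b). By Lemma 1, the same bounds hold at all limit points of $\{\theta_k\}$. Let $\delta\to0$ and use $e\le g+\Delta$. ∎

**Proof of Corollary 2.** Suppose that $z\in\Theta$ and $f(x_i)>f(z)+L\gamma/2$. Then $f(z+\gamma g_i/2)<f(x_i)$, so $\langle g_i,x_i-z\rangle\ge\gamma/2$. It follows that $\|x_{i+1}-z\|\le\|x_i-z\|$.

Let $i_0$ minimize $f(x_i)$ over $i\le k$. Given $i_j$, find the last $i\le k$ with $f(x_i)\le f(x_{i_j})+L\gamma/2$. Stop if $i=k$, and otherwise put $i_{j+1}=i+1$.

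The values $f(x_{i_j})$ increase strictly, by at most $3L\gamma/2$ at each stage. The distance to $x_{i_j}$ is nonincreasing from index $i_{j+1}$ to index $k$. By Lemma 3, there are at most $308m$ stages. Thus $f(x_k)-f(x_{i_0})\le(462m+\frac12)L\gamma$. ∎

### B.2. Proofs in "Lower Bound"

**Proof of Lemma 4.** Write $\theta=(x,y)\in\mathbb R^{m-1}\times\mathbb R$. The variable $x$ will climb $p$ levels, and $y$ will act as a timer.

*Step 1: one climb.* Choose linearly independent unit vectors $d_1,\dots,d_p\in\mathbb R^{m-1}$ with $\langle d_i,d_j\rangle=-1/p$ for $i\ne j$. They exist because this Gram matrix is positive definite. Choose $\lambda\in(1/2,1)$ with $\lambda p>p-\delta$. Put $\varepsilon=(1-\lambda)/2$, and take $M>p(p+1)/\varepsilon$. Define $x_0=0$, $\psi_0=0$, and for $1\le j\le p$,

$$x_j=x_{j-1}+M^{-j}d_j,\qquad\psi_j(x)=\lambda j-\varepsilon M^j\langle d_j,x-x_{j-1}\rangle.$$

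On the segment $[x_{j-1},x_j]$, the following bounds hold.

- We have $\psi_j\ge\lambda j-\varepsilon$.
- For $1\le i<j$, we have $\langle d_i,x-x_{i-1}\rangle\ge M^{-i}-\sum_{k>i}M^{-k}\ge0$. Hence $\psi_i\le\lambda i$ for all $i<j$.
- If $j<p$, then $\langle d_{j+1},x-x_j\rangle\ge0$. Hence $\psi_{j+1}-1\le\lambda j-2\varepsilon$.
- For $i\ge j+2$, we have $\langle d_i,x-x_{i-1}\rangle\ge M^{1-i}/p$. Hence $\psi_i<-1$. At $x=0$, this bound holds for every $i\ge2$.

Set

$$g_A=\max_{0\le j\le p}\big(\psi_j-\mathbf 1\{j\text{ odd}\}\big),\qquad g_B=\max_{0\le j\le p}\big(\psi_j-\mathbf 1\{j\text{ even}\}\big).$$

These functions are convex, with $|g_A-g_B|\le1$ and $g_A\ge0$. The bounds above show that $g_A=0$ near the origin. They also show that, near segment $j$, we have $g_B=\psi_j$ for odd $j$ and $g_A=\psi_j$ for even $j$. Convolve both functions with a smooth symmetric probability kernel of small support. This preserves all these properties and makes the gradients smooth and Lipschitz.

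Follow $-\nabla g_B$ on odd segments and $-\nabla g_A$ on even segments. The resulting path $\bar x(t)$ passes through $x_0,\dots,x_p$ at times $0=t_0<\dots<t_p$, and $g_A(x_{p-1})=\lambda p$. Let $\Lambda$ be a linear functional that vanishes on $d_1,\dots,d_{p-1}$ and has $\Lambda(x_p)=1$. Then $\Lambda(\bar x(t))$ is zero until $t_{p-1}$ and afterwards rises linearly to 1.

Add $\mu\|x\|^2/2$ to both functions, keeping their names. Approximate the indicator of the odd time intervals in $L^1$ by a smooth $\omega:\mathbb R\to[0,1]$ supported in $(0,t_{p-1})$. Take $\mu>0$, the approximation error, and $\rho>0$ sufficiently small. By Gronwall's inequality, every trajectory of

$$\dot x=-(1-\omega(t))\nabla g_A(x)-\omega(t)\nabla g_B(x),\qquad\|x(0)\|\le\rho,\tag{15}$$

then satisfies

$$|\Lambda(x(t))-\Lambda(\bar x(t))|<\tfrac1{10}\ \text{ on }[0,t_p],\qquad g_A(x(t_{p-1}))>p-\delta.\tag{16}$$

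*Step 2: repeating the climb.* Let $b:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/5]$, and equal to 0 on $[2/5,\infty)$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,3/5]$ and $\chi'>0$ elsewhere. For a small $u_0>0$, define

$$w_0(x,u)=b(\Lambda(x))\,\omega(\log(u_0/u))\qquad(u>0),$$

and set $w_0=0$ for $u\le0$. This function is smooth and vanishes for $u\ge u_0$. Consider the autonomous system

$$\dot x=-(1-w_0)\nabla g_A(x)-w_0\nabla g_B(x),\qquad\dot u=\chi'(\Lambda(x))-u,\tag{17}$$

started in $K_0=\{\|x\|\le\rho\}\times[u_0,3u_0]$.

While $u\ge u_0$, the variable $x$ follows $-\nabla g_A$, so $\|x\|$ does not increase. By (16), $\Lambda<1/10$ on the ball of radius $\rho$. Hence $u$ decays to $u_0$. Call this moment time 0.

Let $x(t)$ solve (15) on $[0,t_p]$, and let $u(t)$ solve the second equation of (17). We check that $w_0(x(t),u(t))=\omega(t)$, so that this pair is the trajectory of (17).

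- Until $\Lambda(x)$ first reaches $3/5$, we have $u=u_0e^{-t}$. By (16), $b=1$ throughout the support of $\omega$. So $w_0=\omega(t)$.
- From that moment until $t_p$, (16) gives $\Lambda(\bar x)>1/2$ and hence $\Lambda(x)>2/5$. So $w_0=0=\omega(t)$.

The trajectory therefore visits $\{g_A>p-\delta\}$.

During the last fifth of $[t_{p-1},t_p]$, we have $\Lambda(x)\ge7/10$. It follows that $u(t_p)\ge u_*$, for some $u_*>0$ independent of $u_0$ and of the starting point. Take $2u_0<u_*$.

After $t_p$, and as long as $u\ge2u_0$, the variable $x$ follows $-\nabla g_A$. Its norm decays exponentially at rate at least $\mu$. The forcing term $\chi'$ therefore eventually vanishes, so $u$ does reach $2u_0$. Since $\dot u\ge-u$, this takes time at least $\log(u_*/(2u_0))$. For sufficiently small $u_0$, that time exceeds 1, and $\|x\|<\rho$ on arrival. The trajectory is then in the interior of $K_0$. Thus (17) circulates from $K_0$ through $\{g_A>p-\delta\}$ within a bounded region.

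*Step 3: gradient form.* For $\nu>0$ and $i\in\{A,B\}$, set

$$G_i(x,y)=g_i(x)+\nu\chi(\Lambda(x)-y)+y^2/2,\qquad w(x,y)=w_0(x,y/\nu).$$

These functions have the required convexity, distance, and minimum, and $G_A\ge g_A$. In the coordinates $(x,u)=(x,y/\nu)$, the field (6) converges to (17) uniformly on bounded sets as $\nu\to0$. Circulation persists for small $\nu$, by the first paragraph of the proof of Lemma 2. Finally, take $\Theta$ to be a sufficiently large ball. ∎

**Proof of Lemma 5.** Multiply $G_A$, $G_B$, and $w$ by a common smooth cutoff with values in $[0,1]$. Take it equal to 1 near $\Theta$ and supported in a small neighborhood of $\Theta$. Then $|G_A-G_B|\le1$ everywhere, and $\sup|G_B|$ is arbitrarily close to $\max_\Theta|G_B|$. Define

$$G_l=G_B+\frac{C_r}{\Delta}\Big(\sum_{t=T_0}^{l-1}\eta^t\Big)(G_A-G_B).$$

Each $G_l$ is a convex combination of $G_B=G_{T_0}$ and $G_A=G_T$. For small $\kappa>0$, put $W_{T_0}=w+\kappa$, $W_T=1-w+\kappa$, and $W_l=\kappa$ for the other horizons.

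Let the action be $a=\theta+\sigma\xi$, where $\xi$ has independent standard logistic coordinates. The score has coordinates $\sigma^{-1}\tanh((a_i-\theta_i)/(2\sigma))$, so Assumption 3 holds. Let $Z$ be an independent bounded variable with a smooth distribution function $\Phi$ satisfying $\Phi(0)=\alpha$ and $\Phi'(0)>0$. With $\Delta'=(1-\kappa)\Delta$, set

$$R^l=\Delta'\Big(-G_l(a)+\frac{sZ}{W_l(a)}\Big).$$

For sufficiently small $s>0$, the stated bounds on the returns hold. Moreover,

$$F_l(r;\theta)=\mathbb E\,\Phi\Big(s^{-1}W_l(\theta+\sigma\xi)\big[G_l(\theta+\sigma\xi)+r/\Delta'\big]\Big).$$

As a function of $(r,a)$, the integrand has bounded derivatives of every order. So as $\sigma\to0$, the function $F_l$ and all its derivatives converge uniformly to their values at $\sigma=0$.

At $\sigma=0$, the quantile is $-\Delta'G_l$, and the density there is $\Phi'(0)W_l/(s\Delta')>0$. The implicit function theorem gives

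$$q^l\to-\Delta'G_l\ \text{ in }C^2(\Theta),\qquad\frac{s}{\Phi'(0)}\,h\to-\sum_lW_l\nabla G_l=v+O(\kappa)\ \text{ uniformly on }\Theta.$$

Choose $\kappa$, then $s$, and then $\sigma$ sufficiently small. ∎

**Proof of Theorem 3.** Apply Lemma 4 with a small tolerance $\delta_1$. Then apply Lemma 5 with a tolerance $\delta_2\le\delta_1\Delta$ that is small enough for Lemma 2. For a start as in Lemma 2 with a large index, the iterates visit $O=\{G_A>p-\delta_1\}$ infinitely often with probability at least $1-\delta$. In addition,

$$q^T(0)\ge-\delta_1\Delta,\qquad q^T\le-(p-2\delta_1)\Delta\quad\text{on }O\cap\Theta.$$

If $H/\Delta\ge\max_\Theta|G_B|+1$, then (2) holds. Taking $\delta_1$ small proves the assertion with strongly concave quantiles.

In general, replace each $R^l$ by $\Psi(R^l)$. Here $\Psi$ is smooth, with $0<\Psi'\le1$ and $|\Psi|<H$, and $\Psi(r)=r$ for $|r|\le(1-\delta_1)H$. The new returns satisfy (2). Their quantiles are $\Psi\circ q^l$, so Assumptions 1 and 4 hold. By the first expression in (4), the field $h$ is unchanged, and Lemma 2 still applies. On $O$, the new error is at least

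$$\Psi(-\delta_1\Delta)-\Psi(-(p-2\delta_1)\Delta)\ge\min\{(p-2\delta_1)\Delta,\ (1-\delta_1)H\}-\delta_1\Delta.$$

For small $\delta_1$, this is at least $(1-\delta)\min\{p\Delta,H\}$. ∎

### B.3. Proof in "Checkpoint Selection"

**Proof of Theorem 4.** For every $\delta>0$, the intervals $I_j$ eventually span more than $t_\delta$ units of interpolated time. By Lemma 1 and (13), w.p.1,

$$\limsup_j\min_{k\in I_j}g(\theta_k)\le\Delta.$$

Since $q_k^T-q^T(\theta_k)\to0$, we have $e(\hat\theta_j)\le\min_{k\in I_j}e(\theta_k)+o(1)$. The upper bound now follows from $e\le g+\Delta$.

For optimality, apply Lemma 5 on $\Theta=[-1,1]$ with $w\equiv1$ and

$$G_A=(1-4\mu)\theta+\mu\theta^2,\qquad G_B=-3\mu\theta+\mu\theta^2.$$

For small $\mu>0$ and a small tolerance, (2) holds. Since $v=3\mu-2\mu\theta\ge\mu$, the field $h$ is positive on $\Theta$. By (5) with $z=1$, every solution reaches 1 within a fixed time and stays there. Lemma 1 gives $\theta_k\to1$ w.p.1. Finally, $e(1)\ge q^T(-1)-q^T(1)$, and this difference is arbitrarily close to $2(1-4\mu)\Delta$. ∎
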